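\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\lng}{\langle}
\newcommand{\rng}{\rangle}
\newenvironment{proof}{{\noindent\bf Proof.}}{\hfill$\Box$\par\medskip}

\begin{document}

\title{Projection onto ill-conditioned simplicial cones by a semi-smooth Newton method\thanks{{\it AMS Subject Classification.} Primary 90C33; Secondary 90C20, 65K15. {\it Key words and phrases.} Simplicial cones, semi-smooth Newton method, H-matrices, quadratic variation.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The projection onto a simplicial cone $A\R^m_+$ can be read off from the solution of a piecewise linear system. Ferreira and N\'emeth proved that the semi-smooth Newton method solves this system if $\|A^\top A-I\|<1/3$. We show that $I$ may be replaced by any symmetric H-matrix $M$ with positive diagonal, however ill-conditioned. Let $\lambda$ be the least eigenvalue of the comparison matrix of $M$, and let $\kappa=\max_i M_{ii}/\lambda$. If $\|A^\top A-M\|<\pi\lambda/(4+8\ln\kappa)$, then the unmodified method converges from every starting point, at a linear rate independent of $m$, and it terminates in $O(m\ln 2m)$ steps. If $A^\top A=M$, then $m+1$ steps suffice. Cycling examples show that the logarithm is necessary: the order $\lambda/\ln\kappa$ of the radius is the best possible.
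\end{abstract}

\section{Introduction}

Projecting onto a simplicial cone $A\R^m_+$ is the geometric form of nonnegative least squares. It is also equivalent to the linear complementarity problem with the positive definite matrix $A^\top A$, and so it includes discretized obstacle problems. Ferreira and N\'emeth \cite{FN}, following Mangasarian's approach to absolute value equations \cite{Man}, computed the projection by a semi-smooth Newton method. They proved global linear convergence for $\|A^\top A-I\|<1/3$. The bound was raised to $1/2$ in \cite{BBFN}, and that result was extended to general cones in \cite{ABH2} (see Remark~\ref{re:abh} about a stronger statement made there). Some hypothesis is needed, because the method can cycle \cite{ABH1}; see also \cite{BG}. However, these bounds cover only cones for which $A^\top A$ has condition number below $3$.

The same iteration is known as the primal-dual active set method and as the Newton-min algorithm. For M-matrices it converges globally, in a number of steps linear in $m$ (see \cite{HIK} and the references in \cite{BG}). Hinterm\"uller, Ito and Kunisch \cite{HIK} showed that convergence persists under perturbations of an M-matrix that are sufficiently small in the $1$-norm. Other sufficient conditions, involving diagonal dominance, were obtained in \cite{KR,IK}.

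In this paper we prove global linear convergence and finite termination whenever
\[
\|A^\top A-M\|<\frac{\pi}{4}\,\frac{\lambda(M)}{1+2\ln\kappa(M)}
\]
for some symmetric H-matrix $M$ with positive diagonal (Theorem~\ref{th:main}). The numbers $\lambda(M)$ and $\kappa(M)$ are defined in Section~\ref{sec:pre}. The choice $M=I$ covers the cones of \cite{FN,BBFN}, but the contribution of the paper is the freedom in $M$. For instance, $M$ may be any positive definite tridiagonal matrix or any symmetric nonsingular M-matrix. Then the radius equals the distance from $M$ to the singular matrices, up to a logarithmic factor, and the perturbation needs no sign pattern or sparsity. We also prove that this logarithmic loss cannot be avoided (Theorem~\ref{th:cycle}).

Our proof measures a whole stretch of iterates by its quadratic variation, a notion due to Wiener \cite{Wie}. The key observation is that the nonlinear part of the iteration does not increase this quantity. Three other ingredients are borrowed. Estimating the linear and nonlinear parts separately is the small gain principle of control theory \cite{Zam}. Lemma~\ref{le:comp} is a discrete form of the known relations between quadratic variation and Besov spaces of order $1/2$ \cite{Pee}. The passage from a linear rate to an iteration count follows the analysis of policy iteration in \cite{Ye,HMZ}.

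\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean norm and for the matrix norm that it induces. Coordinates are written as superscripts. The operations $x^+=\max\{x,0\}$, $x^-=\max\{-x,0\}$ and $\sgn$, the absolute value $|R|$ of a matrix, and inequalities between vectors are understood entrywise. Put $D(x):=\diag(\sgn(x^+))$, so that $D(x)x=x^+$. The $i$-th coordinate of $D(x)v-v^+$ is either $0$ or $\pm v^i$, and it can be nonzero only if $0$ lies between $x^i$ and $v^i$. Hence, as in \cite[Lemma 1]{BBFN},
\begin{equation}\label{eq:rem}
\|D(x)v-v^+\|\le\|x-v\|,\qquad x,v\in\R^m.
\end{equation}

Let $M$ be a symmetric matrix with positive diagonal. Its \emph{comparison matrix} $\widehat M$ has diagonal entries $M_{ii}$ and off-diagonal entries $-|M_{ij}|$. We call $M$ an \emph{$H_+$-matrix} if $\widehat M$ is positive definite, and then we put
\[
\lambda(M):=\lambda_{\min}(\widehat M),\qquad \Lambda(M):=\max_iM_{ii},\qquad \kappa(M):=\Lambda(M)/\lambda(M)\ge1 .
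\]
If $\Lambda(M)=1$, then $|M-I|=I-\widehat M$. This matrix is symmetric with nonnegative entries, so its norm is its largest eigenvalue. Thus, in this case,
\begin{equation}\label{eq:abs}
\|M-I\|\le\big\|\,|M-I|\,\big\|=1-\lambda(M).
\end{equation}

\begin{remark}\label{re:class}
Symmetric strictly diagonally dominant matrices with positive diagonal are $H_+$-matrices. So is every symmetric positive definite $M$ that is tridiagonal or has nonpositive off-diagonal entries. In these last two cases $\widehat M$ is similar to $M$ through a diagonal matrix of signs. Hence $\lambda(M)=\lambda_{\min}(M)$, and $\kappa(M)$ is at most the condition number of $M$.
\end{remark}

Throughout, $A$ is a nonsingular $m\times m$ matrix, $z\in\R^m$, $Q:=A^\top A$ and $b:=A^\top z$.

\begin{problem}[projection onto a simplicial cone]
Find the point $P_K(z)$ of $K:=A\R^m_+$ nearest to $z$.
\end{problem}

\begin{problem}[nonsmooth equation]
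Find $x\in\R^m$ such that
\begin{equation}\label{eq:ne}
(Q-I)x^++x=b.
\end{equation}
\end{problem}

We use the following facts from \cite[Sections 3 and 4]{FN}. The first comes from Moreau's decomposition theorem.

\begin{lemma}\label{le:fn}
Equation \eqref{eq:ne} has exactly one solution $u$, and $P_K(z)=Au^+$. Moreover, $(Q-I)D(x)+I$ is nonsingular for every $x\in\R^m$.
\end{lemma}

\section{Quadratic variation of cyclic sequences}

We regard a finite real sequence $\xi=(\xi_0,\dots,\xi_{d-1})$ as cyclic, that is, its indices are read modulo $d$. The nonlinear part of the Newton iteration will be described by the map
\[
(\Theta\xi)_t:=\sgn(\xi_{t-1}^+)\,\xi_t .
\]
The \emph{quadratic variation} of $\xi$ is
\[
V(\xi):=\max\Big(\sum_{l=1}^r(\xi_{t_{l+1}}-\xi_{t_l})^2\Big)^{1/2},
\]
where the maximum is over all $r\ge1$ and $0\le t_1<\dots<t_r<d$, with $t_{r+1}:=t_1+d$. This is a seminorm which vanishes on constants and is invariant under cyclic shifts. It satisfies
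\begin{equation}\label{eq:V}
\sqrt2\,|\xi_s-\xi_t|\le V(\xi)\le2\|\xi\|\qquad\text{for all }s,t.
\end{equation}
Deleting a term does not increase $V$, and repeating a term does not change it. Nor does $V$ increase if, between two cyclically consecutive terms, we insert a number lying between them. Indeed, $V$ is convex in the inserted number, and the two extreme choices are repetitions.

The first lemma is the main tool of the paper.

\begin{lemma}\label{le:dim}
For every $\xi$ we have $V(\Theta\xi)\le V(\xi)$.
\end{lemma}
\begin{proof}
If all terms are positive, then $\Theta\xi=\xi$; if none is, then $\Theta\xi=0$. Otherwise consider the maximal cyclic runs $\xi_s,\dots,\xi_t$ of nonpositive terms. For each run, $\Theta$ replaces $\xi_{s+1},\dots,\xi_{t+1}$ by zeros, and it makes no other changes. Note that $\xi_t\le0<\xi_{t+1}$.

So, up to a cyclic shift, $\Theta\xi$ is obtained in three stages, each carried out for all runs. First insert a zero between $\xi_t$ and $\xi_{t+1}$. Then delete $\xi_{s+1},\dots,\xi_{t+1}$. Finally repeat the inserted zero as often as needed. No stage increases $V$.
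\end{proof}

To handle matrices about which only a norm bound is known, we compare $V$ with a Euclidean seminorm. Put $\gamma_l:=4/(\pi(4l^2-1))$ and
\[
\lng\xi,\eta\rng_*:=\sum_{l=1}^\infty\gamma_l\sum_{t=0}^{d-1}(\xi_{t+l}-\xi_t)(\eta_{t+l}-\eta_t),\qquad
\|\xi\|_*:=\lng\xi,\xi\rng_*^{1/2}.
\]
Telescoping and the Fourier series of $|\sin(\omega/2)|$ give, respectively,
\begin{equation}\label{eq:gamma}
\sum_{l\ge j}\gamma_l=\frac{2}{\pi(2j-1)},\qquad
\sum_{l\ge1}\gamma_l|e^{\mathrm il\omega}-1|^2=|e^{\mathrm i\omega}-1| .
\end{equation}
Hence $\|\xi\|_*^2=\sum_\omega|e^{\mathrm i\omega}-1|\,|\hat\xi(\omega)|^2$, where $\hat\xi$ is the unitary discrete Fourier transform. By Parseval's identity and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:dual}
\sum_{t=0}^{d-1}\eta_t(\xi_t-\xi_{t-1})\le\|\eta\|_*\|\xi\|_* .
\end{equation}

The next lemma shows that the two seminorms differ by at most a logarithmic factor.

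\begin{lemma}\label{le:comp}
Let $n$ be a positive integer, $d\le2n$ and $h:=(2+\ln n)/\pi$. Then
\[
\|\xi\|_*\le\sqrt h\,V(\xi),\qquad V(\xi)\le2\sqrt h\,\|\xi\|_* .
\]
\end{lemma}
\begin{proof}
We claim that
\begin{equation}\label{eq:lag}
\sum_{t=0}^{d-1}(\xi_{t+l}-\xi_t)^2\le\min\{l,n\}\,V(\xi)^2,\qquad l\ge1 .
\end{equation}
By \eqref{eq:V} the sum is at most $(d/2)V(\xi)^2$. So we only need to bound it by $lV(\xi)^2$ when $l<d$. After a cyclic shift, $\xi_0$ is a largest term. Then, for $d-l\le t<d$,
\[
(\xi_{t+l}-\xi_t)^2\le(\xi_0-\xi_t)^2+(\xi_{t+l-d}-\xi_0)^2 .
\]
After this substitution, the sum splits into $l$ sums of squared increments, one for each $a=0,\dots,l-1$. The $a$-th sum follows the indices $0,a,a+l,a+2l,\dots$ below $d$ and then returns to $0$. Each is at most $V(\xi)^2$, which proves \eqref{eq:lag}.

Now use \eqref{eq:gamma} and the inequality $\frac1{2j-1}\le\frac12\ln\frac j{j-1}$, valid for $j\ge2$. They give
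\[
\sum_{l\ge1}\gamma_l\min\{l,n\}=\frac2\pi\sum_{j=1}^n\frac1{2j-1}\le h,
\]
and the first inequality of the lemma follows.

For the second, let $t_1<\dots<t_r$ attain $V(\xi)$. Put $\alpha_l:=\xi_{t_{l+1}}-\xi_{t_l}$, and $\eta_t:=\alpha_l$ for $t_l<t\le t_{l+1}$. Then $V(\eta)=V(\alpha)\le2\|\alpha\|=2V(\xi)$. By \eqref{eq:dual} and the first inequality,
\[
V(\xi)^2=\sum_t\eta_t(\xi_t-\xi_{t-1})\le\|\eta\|_*\|\xi\|_*\le2\sqrt h\,V(\xi)\|\xi\|_* .
\]
\end{proof}

The following estimate will be needed only when $\kappa(M)\le3$.

\begin{lemma}\label{le:gain}
For every $\xi$ we have $\|\Theta\xi\|_*\le(4/\pi)\|\xi\|_*$.
\end{lemma}
\begin{proof}
Put $\eta:=\Theta\xi$ and $\zeta:=\eta-\xi$. The four sequences $\eta^\pm,\zeta^\pm$ are nonnegative and have disjoint supports. If $\alpha,\beta$ are two different ones among them, the definition of $\lng\cdot,\cdot\rng_*$ and \eqref{eq:gamma} give
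\begin{equation}\label{eq:disj}
\lng\alpha,\beta\rng_*\le0,\qquad\|\alpha\|_*^2\le(4/\pi)\|\alpha\|^2 .
\end{equation}
Let $(\alpha,\beta)$ be $(\eta^-,\zeta^+)$ or $(\zeta^-,\eta^+)$, and suppose that $\alpha_t>0$. In the first case $\xi_{t-1}>0$, and both sequences are supported where $\xi<0$. In the second case $\xi_{t-1}\le0$, and both are supported where $\xi>0$. In either case $\alpha_{t-1}=\beta_{t-1}=\beta_t=0$. So \eqref{eq:dual}, applied to $\alpha$ and $\alpha+s\beta$, yields
\[
\frac\pi4\|\alpha\|_*^2\le\|\alpha\|^2\le\|\alpha\|_*\|\alpha+s\beta\|_*,\qquad s\in\R .
\]
Thus the polynomial $s\mapsto\|\alpha+s\beta\|_*^2-(\pi/4)^2\|\alpha\|_*^2$ is nonnegative. Its discriminant gives $|\lng\alpha,\beta\rng_*|\le\nu\|\alpha\|_*\|\beta\|_*$, where $\nu:=\sqrt{1-\pi^2/16}$.

By \eqref{eq:disj} we have $\|\eta^+\|_*^2+\|\eta^-\|_*^2\le\|\eta\|_*^2$, and likewise for $\zeta$. Using \eqref{eq:disj} once more,
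\[
\lng\eta,\zeta\rng_*\le\nu\big(\|\eta^-\|_*\|\zeta^+\|_*+\|\eta^+\|_*\|\zeta^-\|_*\big)\le\nu\|\eta\|_*\|\zeta\|_* .
\]
Therefore $\|\xi\|_*^2\ge\|\eta\|_*^2-2\nu\|\eta\|_*\|\zeta\|_*+\|\zeta\|_*^2\ge(1-\nu^2)\|\eta\|_*^2$.
\end{proof}

Now let $X=(X_0,\dots,X_{d-1})$ be a sequence in $\R^m$, with coordinate sequences $X^1,\dots,X^m$. We let $\Theta$ act on each coordinate sequence, and matrices act on each term. We define the seminorms
\[
V(X):=\Big(\sum_iV(X^i)^2\Big)^{1/2},\qquad\|X\|_*:=\Big(\sum_i\|X^i\|_*^2\Big)^{1/2}.
\]
Lemmas \ref{le:dim}--\ref{le:gain} extend to such sequences by summing squares.

\begin{lemma}\label{le:mat}
For every $m\times m$ matrix $R$ and every integer $n\ge d/2$,
\begin{gather*}
\|RX\|_*\le\|R\|\,\|X\|_*,\qquad V(RX)\le\big\|\,|R|\,\big\|\,V(X),\\
V(RX)\le\frac2\pi(2+\ln n)\|R\|\,V(X).
\end{gather*}
\end{lemma}
\begin{proof}
The first bound holds because $\|X\|_*^2=\sum_l\gamma_l\sum_t\|X_{t+l}-X_t\|^2$. The second follows from $V((RX)^i)\le\sum_j|R_{ij}|V(X^j)$. The third follows from the first and Lemma~\ref{le:comp}.
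\end{proof}

\section{Semi-smooth Newton method}

The \emph{semi-smooth Newton sequence} of \cite{FN} with starting point $x_0\in\R^m$ is given by
\begin{equation}\label{eq:newton}
\big((Q-I)D_k+I\big)x_{k+1}=b,\qquad D_k:=D(x_k),\qquad k=0,1,\dots
\end{equation}
It is well defined by Lemma~\ref{le:fn}, and it takes only finitely many values. If $D_k=D_{k-1}$, then $x_k$ solves \eqref{eq:ne}. Once the sequence reaches $u$, it stays there.

We put $e_k:=\|x_k-u\|$ and write \eqref{eq:newton} as
\begin{equation}\label{eq:loop}
x_k=b-(Q-I)y_k,\qquad y_k:=D_{k-1}x_k,\qquad k\ge1 .
\end{equation}

The next lemma lets us normalize $Q$.

\begin{lemma}\label{le:scale}
Let $a>0$, and mark with a tilde the objects that belong to the data $(Q/a,b/a)$ and the starting point $\tilde x_0:=x_0^+-x_0^-/a$. Then $\tilde D_k=D_k$ for all $k$, and
\[
\tilde e_0\le\max\{1,1/a\}\,e_0,\qquad e_k\le\|Q-I\|(\tilde e_k+\tilde e_{k-1}),\quad k\ge1 .
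\]
\end{lemma}
\begin{proof}
Dividing \eqref{eq:ne} by $a$ shows that $\tilde u=u^+-u^-/a$, which gives the bound on $\tilde e_0$. Dividing \eqref{eq:newton} by $a$ shows, by induction, that $\tilde x_{k+1}=(D_k+(I-D_k)/a)x_{k+1}$ and $\tilde D_{k+1}=D_{k+1}$. Hence
\[
x_k-u=(I-Q)(y_k-u^+)=(I-Q)\big(D_{k-1}(\tilde x_k-\tilde u)+D_{k-1}\tilde u-\tilde u^+\big),
\]
and \eqref{eq:rem} completes the proof.
\end{proof}

We first treat the case in which $A^\top A$ itself is an $H_+$-matrix. No sign condition is placed on its off-diagonal entries, so the monotonicity used for M-matrices is not available.

\begin{proposition}\label{pr:H}
If $A^\top A$ is an $H_+$-matrix, then $x_{m+1}=u$ for every $z$ and every $x_0$.
\end{proposition}
\begin{proof}
It suffices to find $t\in\{1,\dots,m+1\}$ with $D_t=D_{t-1}$. By Lemma~\ref{le:scale} we may assume that $\Lambda(Q)=1$. Suppose that there is no such $t$.

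Say that coordinate $i$ \emph{switches} at $t\in\{1,\dots,m+1\}$ if $(D_t)_{ii}\ne(D_{t-1})_{ii}$. There are only $m$ coordinates, so some $j\in\{1,\dots,m+1\}$ is not the last switching time of any of them. Since some coordinate switches at $m+1$, we have $j\le m$.

Let $\alpha^i$ and $\beta^i$ be the diameters of the sets $\{x_t^i:j\le t\le m+1\}$ and $\{y_t^i:j\le t\le m+1\}$. If $i$ switches at a time later than $j$, the convex hull of the first set contains $0$, and hence it contains the second set. Otherwise $i$ does not switch at $j$ either, and the second set equals the first set or $\{0\}$. Thus $\beta\le\alpha$.

By \eqref{eq:loop}, $0\le\alpha\le|Q-I|\beta\le|Q-I|\alpha$. Now \eqref{eq:abs} forces $\alpha=0$. So $x_m=x_{m+1}$ and $D_m=D_{m+1}$, a contradiction.
\end{proof}

\begin{remark}
The number $m+1$ cannot be lowered. Take $Q=\operatorname{tridiag}(-1,2,-1)$, $b=(1,0,\dots,0)$ and $x_0=0$. For $1\le k\le m$ one finds $x_k^i=(k-i)/k$ if $i<k$, $x_k^k=1/k$, and $x_k^i=0$ if $i>k$. On the other hand, $u^m=1/(m+1)$.
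\end{remark}

For the general case we need two error bounds. The first is essentially the estimate of \cite{BBFN}.

\begin{lemma}\label{le:err}
If $\|Q-I\|\le\delta<1$ and $\mu:=\delta/(1-\delta)$, then for all $k\ge0$
\[
e_{k+1}\le\mu\|D_ku-u^+\|\le\mu e_k,\qquad e_{k+1}\le\mu\|x_{k+1}-x_k\| .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:ne} and \eqref{eq:loop}, $e_{k+1}\le\delta\|y_{k+1}-u^+\|$. Moreover,
\[
y_{k+1}-u^+=D_k(x_{k+1}-u)+(D_ku-u^+)=(x_{k+1}^+-u^+)+(D_kx_{k+1}-x_{k+1}^+).
\]
In each decomposition the first summand has norm at most $e_{k+1}$, and \eqref{eq:rem} applies to the second.
\end{proof}

Our aim is the estimate
\begin{equation}\label{eq:rate}
\|x_k-u\|\le c\,q^k\|x_0-u\|\qquad\text{for all }z,\ x_0\text{ and }k\ge0,
\end{equation}
with constants $c>0$ and $q\in(0,1)$. The next lemma is our main criterion for it.

\begin{lemma}\label{le:crit}
Let $M$ be an $H_+$-matrix with $\Lambda(M)=1$. Put $\lambda:=\lambda(M)$ and $\varepsilon:=\|Q-M\|$. Suppose that, for some positive integer $n$,
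\begin{equation}\label{eq:crit}
\theta^n<\frac12,\qquad\text{where}\quad\theta:=1-\lambda+\frac2\pi(2+\ln n)\,\varepsilon .
\end{equation}
Then \eqref{eq:rate} holds, with $c$ and $q$ depending only on $\lambda$, $\varepsilon$ and $n$.
\end{lemma}
\begin{proof}
Write $V_{j,k}:=V(x_j,\dots,x_k)$, and let $1\le j\le k<j+2n$. Split $Q-I=(M-I)+(Q-M)$ in \eqref{eq:loop}. Apply the second bound of Lemma~\ref{le:mat}, together with \eqref{eq:abs}, to the first summand, and the third bound to the other. This gives
\[
V_{j,k}\le\theta\,V(y_j,\dots,y_k).
\]
The sequence $(y_j,\dots,y_k)$ is $\Theta(x_{j-1},\dots,x_k)$ with its first term deleted. So Lemma~\ref{le:dim} yields
\begin{equation}\label{eq:window}
V_{j,k}\le\theta\,V_{j-1,k},\qquad1\le j\le k<j+2n .
\end{equation}

Now let $j\ge0$. Since $x_t=x_{\min\{t,j+n\}}+x_{\max\{t,j+n\}}-x_{j+n}$, and $V$ ignores constants and repetitions, we have $V_{j,j+2n}\le V_{j,j+n}+V_{j+n,j+2n}$. Using \eqref{eq:window} $n$ times, we obtain
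\[
V_{j+n,j+2n}\le\theta^nV_{j,j+2n}\le\theta^n\big(V_{j,j+n}+V_{j+n,j+2n}\big).
\]
Hence $V_{rn,(r+1)n}\le\rho^rV_{0,n}$ for all $r\ge0$, where $\rho:=\theta^n/(1-\theta^n)<1$.

By \eqref{eq:abs}, $\|Q-I\|\le\theta<1$, so Lemma~\ref{le:err} applies with $\delta=\theta$. Together with \eqref{eq:V}, it gives, for $rn<k\le(r+1)n$,
\[
e_k\le\mu\|x_k-x_{k-1}\|\le\mu\rho^rV_{0,n}\le2\mu\rho^r\Big(\sum_{t=0}^ne_t^2\Big)^{1/2}\le2\mu\rho^r\Big(\sum_{t=0}^n\mu^{2t}\Big)^{1/2}e_0 .
\]
This implies \eqref{eq:rate} for any $q\in(\rho^{1/n},1)$.
\end{proof}

When $\kappa(M)$ is small, a better constant is obtained by using $\|\cdot\|_*$ alone.

\begin{lemma}\label{le:near}
If $\|Q-I\|\le\delta<\pi/4$, then \eqref{eq:rate} holds, with $c$ and $q$ depending only on $\delta$.
\end{lemma}
\begin{proof}
For $1\le j<k$ consider the cyclic sequences $X:=(u,x_j,\dots,x_k)$ and $Y:=(u^+,y_j,\dots,y_k)$. By \eqref{eq:ne}, \eqref{eq:loop} and Lemma~\ref{le:mat}, $\|X\|_*\le\delta\|Y\|_*$. Only the first two terms of $Y-\Theta X$ can be nonzero. They are
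\[
u^+-D_ku\qquad\text{and}\qquad(D_{j-1}-D(u))(x_j-u)+(D_{j-1}u-u^+).
\]
By \eqref{eq:rem} and Lemma~\ref{le:err}, their norms are at most $e_k$ and $(1+\mu)e_{j-1}$. A sequence whose only nonzero term is $v$ has seminorm $\|\cdot\|_*$ at most $2\|v\|$. So Lemma~\ref{le:gain} gives
\[
(1-4\delta/\pi)\|X\|_*\le2e_k+2(1+\mu)e_{j-1}.
\]
Also $\|X\|_*^2\ge\gamma_1\sum_{t=j+1}^k\|x_t-x_{t-1}\|^2$. By Lemma~\ref{le:err} there is therefore $c_1=c_1(\delta)>0$ such that
\[
\sum_{t=j+1}^ke_t^2\le c_1(e_{j-1}^2+e_k^2).
\]
The sequence $\{e_k\}$ is bounded, so $\sum_te_t^2<\infty$ and $e_k\to0$. Put $\Sigma_j:=\sum_{t\ge j}e_t^2$ and $c_2:=1+\mu^2+c_1$. Letting $k\to\infty$, we get $\Sigma_{j-1}\le c_2e_{j-1}^2=c_2(\Sigma_{j-1}-\Sigma_j)$. Hence $e_k^2\le\Sigma_k\le(1-1/c_2)^kc_2e_0^2$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Suppose that, for some symmetric $H_+$-matrix $M$,
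\begin{equation}\label{eq:main}
\|A^\top A-M\|<\frac\pi4\,\frac{\lambda(M)}{1+2\ln\kappa(M)} .
\end{equation}
Then there are $c,c'>0$ and $q\in(0,1)$, depending only on the three numbers $\lambda(M)$, $\Lambda(M)$ and $\|A^\top A-M\|$, with the following property. For every $z$ and every starting point $x_0$, the semi-smooth Newton sequence satisfies
\[
\|x_k-u\|\le c\,q^k\|x_0-u\|,\qquad k=0,1,\dots
\]
Moreover, $x_k=u$ and $P_K(z)=Ax_k^+$ for all $k\ge c'm\ln(2m)$.
\end{theorem}
\begin{proof}
Condition \eqref{eq:main} is unchanged when $Q$ and $M$ are divided by $\Lambda(M)$. By \eqref{eq:abs}, it implies $\|Q\|\le2\Lambda(M)$. So by Lemma~\ref{le:scale} we may assume that $\Lambda(M)=1$. Write $\kappa:=\kappa(M)$, $\lambda:=1/\kappa$ and $\varepsilon:=\|Q-M\|$. By \eqref{eq:abs},
\[
\|Q-I\|\le\delta:=1-\lambda+\varepsilon<1 .
\]

Suppose first that $\kappa>3$, and take $n:=\lceil3\kappa\rceil\le4\kappa$. Since $\ln\kappa>1$,
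\[
\frac2\pi(2+\ln n)\,\varepsilon<\frac{2+\ln4+\ln\kappa}{2+4\ln\kappa}\,\lambda<\frac34\lambda .
\]
Hence $\theta^n<(1-\lambda/4)^n\le e^{-3/4}<1/2$, and Lemma~\ref{le:crit} gives \eqref{eq:rate}.

Suppose next that $1\le\kappa\le3$. Then
\[
\frac{\pi/4}{1+2\ln\kappa}\le1-\Big(1-\frac\pi4\Big)\kappa .
\]
Indeed, the left side is convex in $\kappa$ and the right side is affine. They agree at $\kappa=1$, and at $\kappa=3$ they are separated by $0.3$. So \eqref{eq:main} gives $\varepsilon<\lambda-1+\pi/4$, that is, $\delta<\pi/4$. Now Lemma~\ref{le:near} gives \eqref{eq:rate}.

It remains to count the steps. Let $\omega_k:=\|D_ku-u^+\|_\infty$, which is one of the numbers $0,|u^1|,\dots,|u^m|$. Apply \eqref{eq:rem}, then \eqref{eq:rate} with starting point $x_{k+1}$, and then Lemma~\ref{le:err}. For $l\ge1$ this gives
\[
\omega_{k+l}\le e_{k+l}\le c\,q^{l-1}e_{k+1}\le c\,q^{l-1}\mu\sqrt m\;\omega_k .
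\]
So there is $l=O(\ln2m)$ such that $\omega_{k+l}\le\omega_k/2$ for all $k$. As $\omega_k$ has at most $m$ possible positive values, $\omega_{ml}=0$. Lemma~\ref{le:err} then gives $x_{ml+1}=u$, and Lemma~\ref{le:fn} identifies the projection.
\end{proof}

\begin{remark}\label{re:asym}
Taking $n=\lceil\kappa\ln\kappa\rceil$ in Lemma~\ref{le:crit} enlarges the radius in \eqref{eq:main} to $(\pi/2-o(1))\lambda(M)/\ln\kappa$ as $\kappa=\kappa(M)\to\infty$.

Unlike in \cite{FN,BBFN}, the constant $c$ cannot be dropped, because in this generality the error may grow in a single step. For $m=1$, $Q=M=3$, $b=3$ and $x_0=0$, we have $u=1$ and $x_1=3$.
\end{remark}

\begin{remark}
Let $M=(m+1)^2\operatorname{tridiag}(-1,2,-1)$ be the discrete Laplacian on the unit interval. Then $8\le\lambda(M)\le\pi^2$ and $\kappa(M)\le m^2$. So Theorem~\ref{th:main} covers $A^\top A=M+E$ for every symmetric $E$ with
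\[
\|E\|<\frac{2\pi}{1+4\ln m}.
\]
These Gram matrices have condition number of order $m^2$, and they need not be $H_+$-matrices. For instance, let $E$ be a multiple of a symmetric Hadamard matrix, with $\|E\|=1/\ln m$. At the positive unit eigenvector of $M$, the quadratic form of the comparison matrix of $M+E$ is of order $-\sqrt m/\ln m$ for large $m$.
\end{remark}

\section{Cycles of the semi-smooth Newton method}

We now show that the logarithm in \eqref{eq:main} is necessary. The example can be pictured as a family of stiff strings, each with a lower obstacle on one half and an upper obstacle on the other. The method releases the contacts of a string one by one, so the midpoint stays almost still for many steps and then jumps. A discrete Hilbert transform turns such a jump into a force of logarithmic size. A weak coupling of the midpoints is therefore enough to restart the process.

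Let $n$ be a sufficiently large integer, and put
\[
L:=3n+1,\qquad N:=2n+2,\qquad S:=4n^3 .
\]
In this section the index $t$ is read modulo $2N$. Define
\[
(a_t,\sigma_t):=\begin{cases}(1,-3),&1\le t\le n,\\ (n+1,-2),&n<t\le2n,\\ (L,-1),&t=2n+1,\end{cases}
\]
and extend $\sigma$ by $\sigma_0:=0$ and $\sigma_{t+N}:=-\sigma_t$.

The next lemma provides the coupling $C$, the midpoint positions $s$ and the forces $f$.

\begin{lemma}\label{le:coupling}
There are a symmetric circulant $2N\times2N$ matrix $C$ with $\|C\|\le50/\ln n$ and a vector $s\in\R^{2N}$ such that, with $f:=Cs$,
\begin{enumerate}
\item[(i)] $s_{t+N}=-s_t$ and $f_{t+N}=-f_t$ for all $t$;
\item[(ii)] $s_0=f_0\le-5$ and $f_{N-1}>0$;
\item[(iii)] for $1\le t<N$ we have $S(\sigma_t-s_t)/a_t=s_t-f_t$, $|s_t-f_t|<n$ and $|s_t-\sigma_t|<1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $(Z\xi)_t:=\xi_{t+1}$ be the cyclic shift, let $H:=\sum_{l=1}^{n-1}1/l\ge\ln n$, and put
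\[
C:=\frac3H\,(Z^{n+1}-Z^{-n-1})\sum_{l=1}^{n-1}\frac{Z^{-l}-Z^l}{l}.
\]
This is a product of two commuting skew-symmetric circulants, so it is symmetric and circulant. For $0<\omega\le\pi$ we have $|\sum_{l=1}^{n-1}\sin(l\omega)/l|\le1+\pi$. Indeed, the terms with $l\le1/\omega$ contribute at most $1$, and summation by parts bounds the rest by $\omega/\sin(\omega/2)\le\pi$. Diagonalizing $Z$, we get, for large $n$,
\[
\|C\|\le\frac{12(1+\pi)}H\le\frac{50}{\ln n}\le\frac1{10}.
\]
Since $Z^{-n-1}\sigma=-Z^{n+1}\sigma$, we also have
\[
(C\sigma)_0=\frac6H\sum_{l=1}^{n-1}\frac{\sigma_{n+1-l}-\sigma_{n+1+l}}l=-6,\qquad(C\sigma)_N=6 .
\]

Put $\beta_0:=1$, $\beta_t:=a_t/(a_t+S)$ for $1\le t<N$, $\beta_{t+N}:=\beta_t$ and $B:=\diag(\beta)$. As $\|BC\|\le1/10$, the equation
\begin{equation}\label{eq:s}
s=\sigma+B(Cs-\sigma)
\end{equation}
has a unique solution. The matrix $-Z^N$ fixes $\sigma$ and commutes with $B$ and $C$, so uniqueness gives (i). The equalities in (ii) and (iii) are rows of \eqref{eq:s}.

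Since $\|\sigma\|=O(\sqrt n)$, we have $\|B(C\sigma-\sigma)\|\le6\sqrt2+2L\|\sigma\|/S\le9$. Then \eqref{eq:s} gives $\|s-\sigma\|\le10$. Hence $|f_0+6|\le1$, so $f_0\le-5$ and $f_N\ge5$. Next, $\|Z\sigma-\sigma\|=\sqrt{24}<5$, and therefore
\[
|f_N-f_{N-1}|\le\|C\|\,\|Zs-s\|\le(5+20)/10 .
\]
This proves (ii). Finally, $\|s\|+\|f\|=O(\sqrt n)$ gives $|s_t-f_t|<n$, and then $|s_t-\sigma_t|\le Ln/S<1$ for $1\le t<N$.
\end{proof}

We now describe one string. Its coordinates are indexed by $i=-L,\dots,L$. Let $T$ be the symmetric tridiagonal matrix with
\[
\lng p,Tp\rng=(p^0)^2+S\sum_{i=-L+1}^L(p^i-p^{i-1})^2 .
\]
Let $W$ be the diagonal matrix with $W_{00}:=1$ and $W_{ii}:=n\sgn(i)$ for $i\ne0$. Define the obstacle $\psi$ by $\psi^0:=-1-\|s\|$, by
\[
\psi^i:=\begin{cases}-3-(i-1)^2/(4n^2),&1\le i\le n,\\ -2-(i-n-1)^2/(4n^2),&n<i\le3n,\\ -1,&i=L,\end{cases}
\]
and by $\psi^{-i}:=-\psi^i$ for $i\ge1$. Note that $-4<\psi^i\le-1$ for $i\ge1$.

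The contact sets are $J_0:=\emptyset$ and
\[
J_t:=\{1,\dots,n+1-t\}\cup\{n+1,\dots,3n+1-t\}\cup\{L\},\qquad1\le t<N .
\]
We call these three sets the \emph{blocks} of $J_t$; the first two may be empty. For $1\le t<N$ we have $\min J_t=a_t$ and $\psi^{a_t}=\sigma_t$.

Let $p_0$ be the vector with all coordinates equal to $s_0$. For $1\le t<N$, let $p_t^i:=s_t$ for $i\le0$ and $p_t^i:=\psi^i$ for $i\in J_t$, and let $p_t$ be affine between consecutive points of $\{0\}\cup J_t$. For the other half of the period put $J_{t+N}:=-J_t$ and $p_{t+N}^i:=-p_t^{-i}$. Finally, let $\mathbf e$ be the unit vector with index $0$, and put
\[
r_t:=Tp_t-f_t\mathbf e,\qquad v_t:=W^{-1}(p_t-\psi)-Wr_t .
\]

The following lemma shows that the signs of $v_t$ select the next contact set.

\begin{lemma}\label{le:signs}
For every $t$ we have $p_t^0=s_t$, $p_t^i=\psi^i$ for $i\in J_t$, and $r_t^i=0$ for $i\notin J_t$. Moreover, $v_t^i<0$ for $i\in J_{t+1}$ and $v_t^i>0$ for $i\notin J_{t+1}$.
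\end{lemma}
\begin{proof}
The statements about $p_t$ hold by construction and Lemma~\ref{le:coupling}(i). The same lemma gives $r_{t+N}^i=-r_t^{-i}$ for all $i$, and $v_{t+N}^i=v_t^{-i}$ for $i\ne0$. Also, once $r_t^0=0$ is known, $v_t^0=s_t-\psi^0>0$. So it suffices to consider $0\le t<N$.

For $t=0$ we have $r_0=(s_0-f_0)\mathbf e=0$, and $p_0^i\le-5<\psi^i$ for $i\ne0$. Hence $v_0^i<0$ for $i>0$ and $v_0^i>0$ for $i<0$. This agrees with $J_1=\{1,\dots,L\}$.

Let $1\le t<N$. Put $\tau^i:=S(p_t^i-p_t^{i-1})$ for $1\le i\le L$, and $\tau^{L+1}:=0$. Then $r_t^i=0$ for $i<0$, $r_t^0=s_t-f_t-\tau^1$, and $r_t^i=\tau^i-\tau^{i+1}$ for $i\ge1$. The numbers $\tau^1,\dots,\tau^L$ are of three kinds.
\begin{enumerate}
\item[(a)] For $i\le a_t$ we have $\tau^i=s_t-f_t\in(-n,n)$, by Lemma~\ref{le:coupling}(iii).
\item[(b)] On the successive edges $(i-1,i)$ inside a block, $\tau^i$ equals $-n,-3n,-5n,\dots$
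\item[(c)] Let $j$ be the last point of one of the first two blocks, and $j'$ the first point of the next block. Then $\psi^{j'}-\psi^j\ge1$ and $j'-j\le2n$. So for $j<i\le j'$ the numbers $\tau^i$ are all equal, and they are at least $S/(2n)>n$.
\end{enumerate}
In particular, $r_t^i=0$ for $i\notin J_t$.

Let $i\notin J_t$ and $i\ne0$. If $i<0$, then $p_t^i=s_t<\sigma_t+1\le0<\psi^i$. If $0<i<a_t$, then $p_t^i>\sigma_t-1\ge\psi^i$. If $j<i<j'$ as in (c), then $p_t^i>\psi^j>\psi^i$. In each case $v_t^i>0$.

Now let $i\in J_t$, so that $v_t^i=n(\tau^{i+1}-\tau^i)$.
\begin{itemize}
\item If $i$ is not the last point of its block, then $\tau^{i+1}<\tau^i$ by (a)--(c). So $v_t^i<0$.
\item If $i$ is the last point of one of the first two blocks, then $\tau^{i+1}>n$. Either $i-1$ lies in the same block, or the block is $\{i\}$. The latter happens only for $(t,i)=(n,1)$ and $(t,i)=(2n,n+1)$, and then $i=a_t$. So $\tau^i<n$ in both cases, and $v_t^i>0$.
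\item For $i=L$ we have $v_t^L=-n\tau^L$. This is negative for $t\le2n$, by (c). For $t=N-1$ it equals $n(f_t-s_t)$, which is positive because $s_t<0<f_t$.
\end{itemize}
These signs agree with $J_{t+1}$. Indeed, for $t\le2n$ this set is obtained from $J_t$ by removing the last point of each of the first two blocks, when nonempty, and $J_N=\emptyset$.
\end{proof}

Coupling $2N$ strings, one in each phase, produces a cycle.

\begin{theorem}\label{th:cycle}
For every sufficiently large $\kappa$ there are a symmetric positive definite tridiagonal matrix $M$ with $\kappa(M)=\kappa$, a nonsingular matrix $A$ with
\[
\|A^\top A-M\|\le700\,\frac{\lambda(M)}{\ln\kappa},
\]
and vectors $z,x_0$ for which the semi-smooth Newton sequence is periodic and not constant.
\end{theorem}
\begin{proof}
Take $n:=\lfloor\kappa^{1/6}\rfloor$, so that $\ln n\ge(\ln\kappa)/7$ for large $\kappa$. Consider vectors $y$ made of $2N$ parts $y^{(g)}\in\R^{2L+1}$, with $g$ read modulo $2N$. Put $p^{(g)}:=\psi+Wy^{(g)}$, and define the symmetric matrix $Q$ and the vector $b$ by
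\[
\frac12\sum_g\lng p^{(g)},Tp^{(g)}\rng-\frac12\sum_{g,g'}C_{gg'}\lng\mathbf e,p^{(g)}\rng\lng\mathbf e,p^{(g')}\rng=\frac12\lng y,Qy\rng-\lng b,y\rng+\text{const}.
\]
Let $M$ be the direct sum of $2N$ copies of $WTW$. It is tridiagonal, and $\|Q-M\|=\|C\|$.

We estimate $\lambda(M)$ and $\Lambda(M)$. For any $p\in\R^{2L+1}$ we have $(p^0)^2\le\lng p,Tp\rng$. By the Cauchy--Schwarz inequality, also $(p^i)^2\le(1+L/S)\lng p,Tp\rng\le2\lng p,Tp\rng$. Hence
\[
\|W^{-1}p\|^2\le(1+4L/n^2)\lng p,Tp\rng\le2\lng p,Tp\rng .
\]
By Remark~\ref{re:class}, $\lambda(M)=\lambda_{\min}(M)\ge1/2$. Also $\Lambda(M)=2Sn^2=8n^5\le\kappa\lambda(M)$. Finally,
\[
\|Q-M\|\le\frac{50}{\ln n}\le700\,\frac{\lambda(M)}{\ln\kappa}<\lambda(M),
\]
so $Q$ is positive definite.

Define $x_k$ and $y_k$ by $x_k^{(g)}:=v_{g+k}$ and $y_k^{(g)}:=W^{-1}(p_{g+k}-\psi)$. Since $C$ is circulant, $\sum_{g'}C_{gg'}s_{g'+k}=f_{g+k}$. So the $g$-th part of the gradient $Qy_k-b$ is $Wr_{g+k}$, and therefore
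\[
x_k=y_k-(Qy_k-b).
\]
By Lemma~\ref{le:signs}, $y_k^{(g)}$ vanishes on $J_{g+k}$ and equals $x_k^{(g)}$ elsewhere, while $x_{k-1}^{(g)}$ is positive exactly outside $J_{g+k}$. Hence $y_k=D(x_{k-1})x_k$, and \eqref{eq:loop} holds. Thus $\{x_k\}$ is a Newton sequence for $(Q,b)$. It is periodic, and it is not constant because the sets $J_t$ are not all equal.

To make $\kappa(M)$ exactly $\kappa$, append the $1\times1$ diagonal block $\kappa\lambda(M)$ to both $M$ and $Q$, and append the coordinate $-1$ to $b$ and to every $x_k$. This preserves $\lambda(M)$, $\|Q-M\|$ and \eqref{eq:newton}. Now take $A:=Q^{1/2}$ and $z:=A^{-1}b$.
\end{proof}

\begin{remark}\label{re:abh}
No iterate in this cycle has a zero coordinate. So the cycle does not depend on the choice of generalized Jacobian, and it survives small changes of $A$ and $z$.

By Lemma~\ref{le:scale}, it also survives a rescaling that makes $\|Q\|<1$. After that rescaling, $Q-I$ is invertible and $\|Q-I\|<1$. Theorem~4.3 in the January 2024 preprint \cite{ABH2} asserts convergence for every positive definite $Q$ with these two properties, so it cannot hold as stated. The argument given there applies when $Q-I$ is positive definite.
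\end{remark}

\section{Conclusions}

We have shown that the semi-smooth Newton method finds the projection onto $A\R^m_+$ from every starting point whenever $A^\top A$ lies in an explicit ball around a symmetric $H_+$-matrix. The cone may be arbitrarily ill-conditioned. The rate does not depend on the dimension, and the bound on the number of steps depends neither on $z$ nor on $x_0$.

Let $\varrho(\kappa)$ be the largest number such that $\|A^\top A-M\|<\varrho(\kappa)\lambda(M)$ guarantees global convergence, in every dimension and for every $H_+$-matrix $M$ with $\kappa(M)=\kappa$. Remark~\ref{re:asym} and Theorem~\ref{th:cycle} determine its order:
\[
\frac{\pi/2-o(1)}{\ln\kappa}\le\varrho(\kappa)\le\frac{700}{\ln\kappa}\qquad\text{as }\kappa\to\infty .
\]
We did not try to optimize the constant $700$, and we do not know whether $\varrho(\kappa)\ln\kappa$ has a limit. Our example has off-diagonal entries of both signs, so the radius around an M-matrix may be larger. Its dimension also grows with $\kappa$, which leaves open whether $\ln\kappa(M)$ in \eqref{eq:main} can be replaced by a multiple of $\ln m$.

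\end{document}
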